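# Optimal Evaluation Complexity of Deterministic Derivative-Free Methods for Regular Strongly Semismooth Equations, with the Sharp Constant in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many function values a deterministic method needs, in the worst case, to solve $F(x)=0$ in $\mathbb R^d$ to accuracy $e^{-p}$. The operators are $L$-Lipschitz, strongly semismooth at the solution and BD-regular. They are normalized so that the semismooth Newton method needs $O(\ln p)$ steps. For $d\ge3$, $L\ge100$ and $p\ge2$, the number of values is $L^{\Theta(d)}+\Theta(dp/\ln p)$, with absolute implied constants. As $p\to\infty$, the coefficient of $p/\ln p$ lies between $2(\sqrt{d+2}-2)^2$ and $2d+2$, so it is asymptotic to $2d$ in high dimension. The lower bounds hold for every deterministic method, and already for piecewise linear equations that Newton's method solves in one step. The upper bounds come from a divided-difference method that uses only residual norms and stores a number of points independent of the accuracy.

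**Keywords:** derivative-free method; divided difference; semismooth equation; evaluation complexity; lower bound

**MSC:** 65H10; 49J52; 49M15; 65Y20

## 1. Introduction

We consider the approximation of a solution $x_*$ of
$$F(x)=0,\tag{1}$$
where $F:\Omega\subseteq\mathbb R^d\to\mathbb R^d$ is Lipschitz but need not be differentiable. The B-differential $\partial_BF(x)$ is the set of limits of Jacobians $F'(x_k)$ with $x_k\to x$. The semismooth Newton method is
$$x_{n+1}=x_n-V_n^{-1}F(x_n),\qquad V_n\in\partial_BF(x_n).\tag{2}$$
It converges locally and quadratically if $F$ is strongly semismooth at $x_*$ and BD-regular there, that is, if all matrices in $\partial_BF(x_*)$ are invertible [2,3].

When Jacobians are unavailable, it is customary to use
$$x_{n+1}=x_n-[G_n,H_n;F]^{-1}F(x_n).\tag{3}$$
Regmi, Argyros, Shakhno and Yarmola [1] let the nodes $G_n,H_n$ be arbitrary fixed linear combinations of $x_n$, $x_{n-1}$ and $F(x_n)$. This covers the Secant, Kurchatov and Steffensen methods. Their aim is to compare these methods with each other, and with Newton's method, under one set of conditions.

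**Motivation.** One reason given in [1] for using (3) is that the inverse of the derivative may not exist. However, a divided difference that is Lipschitz in both nodes forces $F$ to be differentiable. We therefore make the comparison under the conditions used for (2), and we allow every deterministic choice of nodes. What is the least number of function values that can replace the Jacobian?

Norms are Euclidean, and $U(x,r)$, $U[x,r]$ denote open and closed balls. Let $\Omega=U(0,3)$. The class $\mathcal S(d,L)$ consists of the operators satisfying the following conditions.

$(C_1)$ $F$ is $L$-Lipschitz and has a zero $x_*\in U[0,1]$, with $\|F(x)\|\ge\|x-x_*\|$ on $\Omega$.

$(C_2)$ $\|V^{-1}\|\le1$ for all $x\in\Omega$ and $V\in\partial_BF(x)$.

$(C_3)$ $\|F(x)-V(x-x_*)\|\le\frac12\|x-x_*\|^2$ for the same $x$ and $V$.

These conditions only normalize the usual hypotheses. If $\tilde F$ is strongly semismooth and BD-regular at a zero within distance $\rho$ of $x_0$, then $K\tilde F(x_0+\rho x)/\rho$ belongs to some $\mathcal S(d,L)$, provided $K$ is large and then $\rho$ is small. On this class, method (2) started at $0$ satisfies $\|x_{n+1}-x_*\|\le\frac12\|x_n-x_*\|^2$. It reaches accuracy $e^{-p}$ in $O(\ln p)$ steps, whatever $d$ and $L$ are.

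A *deterministic derivative-free method* chooses each evaluation point, and its output, as an arbitrary function of the values of $F$ already obtained. Arithmetic is exact, and $d,L,p$ are known. Let $N(d,L,p)$ be the least number of evaluations with which such a method guarantees an error of at most $e^{-p}$ on $\mathcal S(d,L)$.

**Earlier work.** The closest work is that of Potra, Qi and Sun [4]. They prove superlinear convergence of the Secant method for semismooth equations in one variable and give a quadratically convergent variant. In several variables they treat two classes of composite equations. The quasi-Newton results in [5,6] also require structure or additional regularity. Charisopoulos and Davis [7] obtain superlinear convergence for sharp semismooth problems, but use subgradients. Lower bounds are known for Brouwer fixed points [8], and for contractions when the dimension grows with the number of evaluations [9]. They do not concern classes on which Newton's method is guaranteed to converge quadratically.

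**Novelty.** We determine the joint dependence of the cost on dimension and accuracy. For $d\ge3$, $L\ge100$ and $p\ge2$,
$$c\Big(L^{d/50}+\frac{dp}{\ln p}\Big)\le N(d,L,p)\le L^{36d}+C\frac{dp}{\ln p}.\tag{4}$$
Here and below, $c$ and $C$ in estimates are positive absolute constants. For fixed $d\ge3$ and $L\ge100$, we also prove
$$2\big(\sqrt{d+2}-2\big)^2\le\liminf_{p\to\infty}\frac{N(d,L,p)\ln p}{p}\le\limsup_{p\to\infty}\frac{N(d,L,p)\ln p}{p}\le2d+2.\tag{5}$$
Thus the cost splits into a start-up term, exponential in $d$, and an accuracy term that does not depend on $L$. The coefficient of the latter is $2d\,(1+O(d^{-1/2}))$.

Several ideas are borrowed.

- A Lipschitz function is nearly affine around a chord of nearly maximal slope. This principle underlies the work of Fitzpatrick [10] and Preiss [11]. A related bisection appears in [12].
- The way we generate independent rows is close to the rank argument of [7].
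- The lower bounds use a resisting oracle [13], McShane's extension [14], folding maps as in Brehm [15], and a density of Frostman type [16].

Section 2 constructs a monotone sequence of slopes. Section 3 contains the method and Section 4 the lower bounds. Examples and conclusions follow in Sections 5 and 6.

## 2. A Monotone Sequence of Slopes

Let $F\in\mathcal S(d,L)$, and put $f=\|F\|$ and $Q=(25L)^d$. "Homogeneous" means positively homogeneous of degree one. A $\delta$-net of a set is a subset within distance $\delta$ of each of its points. A ball or sphere of radius $r$ in $\mathbb R^k$ has a $\delta$-net of at most $(1+2r/\delta)^k$ points.

**Lemma 1.** *There is a homogeneous $L$-Lipschitz function $P$ on $\mathbb R^d$ with $P(v)\ge\|v\|$ and*
$$|f(x_*+v)-P(v)|\le\tfrac12\|v\|^2\quad\text{for }\|v\|<2.\tag{6}$$

**Proof.** For almost every unit vector $u$, the map $F$ is differentiable at $x_*+tu$ for almost every $t\in(0,2)$. By $(C_3)$, the derivative of $t\mapsto F(x_*+tu)/t$ then has norm at most $1/2$. By continuity, this function is $\frac12$-Lipschitz for every unit $u$. Hence $F'(x_*;v)$ exists and differs from $F(x_*+v)$ by at most $\frac12\|v\|^2$. Take $P(v)=\|F'(x_*;v)\|$ and use $(C_1)$. □

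**Lemma 2.** *Given $x$ and $r\le1$ with $\|x-x_*\|\le r$, at most $Q$ evaluations produce $x'$ with $\|x'-x_*\|\le r/2$.*

**Proof.** Minimize $f$ over an $r/(2L)$-net of $U[x,r]\cap\Omega$. The least value is at most $r/2$, and $(C_1)$ applies. □

Let $\varphi$ be a real $L$-Lipschitz function on $U[0,2]$, and let $0<\eta\le1/6$. A *chord* is a pair of distinct points $(G,H)$ with $\varphi(G)\ge\varphi(H)$. Define its center, half-length, direction, slope and mean value by
$$c=\frac{G+H}2,\quad \ell=\frac{\|G-H\|}2,\quad e=\frac{G-H}{2\ell},\quad \sigma=\frac{\varphi(G)-\varphi(H)}{2\ell},\quad m=\frac{\varphi(G)+\varphi(H)}2 .$$
The vector $a=\sigma e$ is the divided difference $[G,H;\varphi]$ of least norm. The error of the corresponding affine model is
$$\Delta(w)=\varphi(c+w)-m-\langle a,w\rangle .$$
We call $w$ a *violation* if
$$\|w\|\le2\eta\ell\quad\text{and}\quad|\Delta(w)|\ge4L\eta^2\ell .$$
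The associated *update* replaces $(G,H)$ by $(c+w,H)$ if $\Delta(w)>0$, and by $(G,c+w)$ otherwise.

**Lemma 3.** *Start from a chord with center a unit vector $u$ and half-length $\ell_0\le1/12$. Each update raises the slope by at least $L\eta^2$, so there are at most $\eta^{-2}$ updates. All the resulting chords satisfy*
$$\|c-u\|\le2\ell_0,\qquad \ell_0\,3^{-\eta^{-2}}\le\ell\le\ell_0 .$$

**Proof.** Suppose $\Delta(w)>0$; the other case is symmetric. We have
$$\|\ell e+w\|\le\ell+\langle e,w\rangle+\frac{\|w\|^2}{2\ell}\le\ell+\langle e,w\rangle+2\eta^2\ell .$$
Since $0\le\sigma\le L$,
$$\varphi(c+w)-\varphi(H)=\sigma(\ell+\langle e,w\rangle)+\Delta(w)\ge\sigma\|\ell e+w\|+2L\eta^2\ell .$$
The new chord has length $\|\ell e+w\|\le2\ell$, which gives the increase in slope. Slopes never exceed $L$, which bounds the number of updates. The new half-length lies in $[\ell/3,2\ell/3]$, and the center moves by at most $2\ell/3$. Summing a geometric series completes the proof. □

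## 3. Convergence of a Derivative-Free Method

Choose $\eta>0$ such that $\theta:=Q^2\eta\le1/2$, and define
$$\ell_0=\frac1{12L},\qquad \tau=\eta^2\ell_0\,3^{-\eta^{-2}},\qquad r_0=\frac{\tau^2}{8L}.$$

**Preparation.** Apply Lemma 2 repeatedly, starting from $0$, to obtain $x_0$ with $\|x_0-x_*\|\le r_0$. Set
$$\varphi(v)=\frac4\tau\,f\Big(x_0+\frac\tau4v\Big),\qquad v\in U[0,2].$$
This function is $L$-Lipschitz, and each of its values costs one evaluation of $F$. By (6),
$$|\varphi(v)-P(v)|\le\frac{4Lr_0}\tau+\frac\tau2=\tau .\tag{7}$$

Take an $\ell_0$-net of the unit sphere with at most $Q$ points. To each of its points $u$, attach the chord with endpoints $(1\pm\ell_0)u$. Whenever a chord is created or updated, test the two vectors $w=\pm\eta\ell c$. If one of them is a violation, update the chord and test again. This stops by Lemma 3. The same lemma shows that $\tau\le\eta^2\ell$ for every chord that occurs.

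**Lemma 4.** *When all chords have passed these tests, one can select, without further evaluations, $d$ chords whose divided differences $a_1,\dots,a_d$ are the rows of an invertible matrix $T$ satisfying*
$$\|T^{-1}y\|\le d\,2^dL^{d-1}\max_k|y_k| .$$

**Proof.** Consider the chord attached to $u$, and let $w=\eta\ell c$. By (7) and homogeneity, $\Delta(w)-\Delta(-w)$ differs from $2\eta\ell\,(P(c)-\langle a,c\rangle)$ by at most $2\tau$. Neither $w$ nor $-w$ is a violation, so $|P(c)-\langle a,c\rangle|\le5L\eta\le1/12$.

Since $P(c)\ge\|c\|\ge5/6$, we get $\langle a,c\rangle\ge3/4$. Therefore
$$\langle a,v\rangle\ge\tfrac34-3L\ell_0=\tfrac12\quad\text{whenever }\|v-u\|\le\ell_0 .$$
For $k=1,\dots,d$, take a unit vector $v_k$ orthogonal to $a_1,\dots,a_{k-1}$. Select the chord attached to a net point within $\ell_0$ of $v_k$. Then $a_k$ is at distance at least $1/2$ from the span of the preceding rows, so $|\det T|\ge2^{-d}$. By Hadamard's inequality, each column of $T^{-1}$ has norm at most $2^dL^{d-1}$. □

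**Iteration.** Put $r_n=\theta^nr_0$. Given $x_n$, select chords and a matrix $T_n$ by Lemma 4, and compute
$$\rho_k=\frac{r_n}{\eta\ell_k},\qquad b_k=f(x_n+\rho_kc_k)-\rho_km_k\quad(1\le k\le d),\qquad y_n=x_n-T_n^{-1}b .\tag{8}$$

- If $y_n\in\Omega$ and $f(y_n)\le r_{n+1}$, accept $x_{n+1}=y_n$.
- Otherwise reject it. Apply Lemma 2 to $x_n$ a total of $\lceil\log_2(1/\eta)\rceil$ times, and call the result $x_{n+1}$. Then find a $k$ for which $(x_n-x_{n+1})/\rho_k$ is a violation of the $k$-th chord, and update that chord.

**Theorem 1.** *For every $F\in\mathcal S(d,L)$ the method is well defined, and $\|x_n-x_*\|\le r_n$ for all $n$. At most $Q\eta^{-2}$ steps are rejected. Consequently,*
$$N(d,L,p)\le(d+1)\Big\lceil\frac p{\ln(1/\theta)}\Big\rceil+CQ^2\eta^{-2}\ln\frac1\eta .\tag{9}$$

**Proof.** Assume $\|x_n-x_*\|\le r_n$, and set $w_k=(x_n-x_*)/\rho_k$. Then $\|w_k\|\le\eta\ell_k$ and
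$$x_n+\rho_kc_k=x_*+\rho_k(c_k+w_k),\qquad \rho_k\le r_0/\tau\le\tau/8 .$$
By (6) and (7), the number $f(x_n+\rho_kc_k)/\rho_k$ differs from $\varphi(c_k+w_k)$ by at most $2\tau$. Hence
$$|b_k-\langle a_k,x_n-x_*\rangle|\le\rho_k\big(|\Delta_k(w_k)|+2\eta^2\ell_k\big).\tag{10}$$

Suppose that $|\Delta_k(w_k)|\le6L\eta^2\ell_k$ for all $k$. The right side of (10) is then at most $8L\eta r_n$. Lemma 4 gives
$$\|y_n-x_*\|\le8d(2L)^d\eta r_n\le r_{n+1}/L ,$$
so the step is accepted. Every accepted step satisfies $\|x_{n+1}-x_*\|\le r_{n+1}$, by $(C_1)$.

If the step is rejected, then $|\Delta_k(w_k)|>6L\eta^2\ell_k$ for some $k$. In that case $\|x_{n+1}-x_*\|\le\eta r_n\le r_{n+1}$. The vector $(x_n-x_{n+1})/\rho_k$ thus lies within $\eta^2\ell_k$ of $w_k$. Since $\Delta_k$ is $2L$-Lipschitz, this vector is a violation. At most $d$ evaluations find such a $k$.

By Lemma 3, there are at most $Q\eta^{-2}$ updates in the whole run. This bounds the number of rejections.

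Finally, we count the evaluations. Computing $x_0$ takes at most $Q\lceil\log_2(1/r_0)\rceil\le CQ\eta^{-2}$ of them. Creating and testing chords takes at most $CQ\eta^{-2}$. Each step takes at most $d+1$, and each rejection adds at most $Q\lceil\log_2(1/\eta)\rceil+d$. This proves (9). □

**Remark 1.** The method never uses $(C_2)$, and it sees $F$ only through $\|F\|$. It stores at most $Q$ chords and $O(d)$ further vectors, whatever the accuracy.

## 4. Lower Bounds

All values returned to the method will be multiples of the first coordinate vector $e_1$. A *record* is a nonempty finite list of pairs $(x_i,f_i)\in\mathbb R^d\times\mathbb R$. A point $z$ is *$(\mu,\Lambda)$-admissible* for the record if, for all $i,j$ and all $\alpha,\beta\ge0$,
$$f_i\ge\mu\|x_i-z\|,\qquad|\alpha f_i-\beta f_j|\le\Lambda\|\alpha(x_i-z)-\beta(x_j-z)\| .\tag{11}$$
The admissible points form a closed set. Each of them is a possible solution, as we show first.

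**Lemma 5.** *Let $\Lambda\ge4$, and let $z\in U[0,1]$ be $(4,\Lambda)$-admissible. There is a piecewise linear $F:\mathbb R^d\to\mathbb R^d$, whose restriction to $\Omega$ is in $\mathcal S(d,3\Lambda)$, such that $F(z)=0$ and $F(x_i)=f_ie_1$ for all $i$. Method (2) finds $z$ in one step from every point.*

**Proof.** Write $w_i=x_i-z$. Choose a polyhedral norm with $\|v\|\le\|v\|_\diamond\le2\|v\|$, and define
$$P(v)=\min_i\min_{\alpha\ge0}\big\{\alpha f_i+\Lambda\|v-\alpha w_i\|_\diamond\big\}.$$
This function is homogeneous, piecewise linear and $2\Lambda$-Lipschitz. By (11), $P(w_i)=f_i$ and $P(v)\ge4\|v\|$.

Let $u_1,\dots,u_J$ be unit vectors that include the directions of the nonzero $w_i$ and a $1/(2\Lambda)$-net of the sphere. Start with $R_0=I$. If $R_{k-1}(u_k)=e_1$, put $R_k=R_{k-1}$. Otherwise let $\nu$ be the unit vector in the direction of $e_1-R_{k-1}(u_k)$, and put
$$R_k=S\circ R_{k-1},\qquad S(y)=y-2\min\{0,\langle\nu,y\rangle\}\,\nu .$$
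The fold $S$ fixes $e_1$ and sends $R_{k-1}(u_k)$ to $e_1$. Thus $R=R_J$ is homogeneous, $1$-Lipschitz and piecewise orthogonal, and it maps every $u_k$ to $e_1$. In particular, $\|R(v)-e_1\|\le1/(2\Lambda)$ for every unit vector $v$.

Let $\pi$ be the orthogonal projection onto $e_1^\perp$, and set
$$F(z+v)=P(v)e_1+2\Lambda\,\pi R(v).$$
Then $F(x_i)=f_ie_1$ and $(C_1)$ holds with $L=3\Lambda$.

Divide $\mathbb R^d$ into finitely many full-dimensional closed convex cones, on each of which $P=\langle a,\cdot\rangle$ and $R=O$ are linear. Each $V\in\partial_BF(x)$ is the matrix of $F$ on a cone containing $x-z$. Hence $V(x-z)=F(x)$, which gives $(C_3)$.

To check $(C_2)$, let $e=O^Te_1$. A unit vector of the cone lies within $1/(2\Lambda)$ of $e$, so $\langle a,e\rangle\ge3$. For $h=te+h'$ with $h'\perp e$, we have
$$Vh=\langle a,h\rangle e_1+2\Lambda Oh',$$
and the two terms are orthogonal. Therefore $2\Lambda\|h'\|\le\|Vh\|$ and $3|t|\le\|Vh\|+2\Lambda\|h'\|\le2\|Vh\|$. It follows that $\|h\|\le(\frac23+\frac18)\|Vh\|$, which proves $(C_2)$. The last assertion follows from $V(x-z)=F(x)$. □

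We normalize Lebesgue measure so that $\operatorname{vol}U[0,1]=1$. Suppose that $z$ is at distance at least $\delta$ from the affine hull of points $\xi_1,\dots,\xi_k$. Then, for all real $\gamma_i$ and every $z'$,
$$\delta\Big|\sum\gamma_i\Big|\le\Big\|\sum\gamma_i(\xi_i-z)\Big\|,\qquad
\Big\|\sum\gamma_i(\xi_i-z')\Big\|\le\Big(1+\frac{\|z-z'\|}\delta\Big)\Big\|\sum\gamma_i(\xi_i-z)\Big\| .\tag{12}$$
The first inequality holds because $\sum\gamma_i\xi_i/\sum\gamma_i$ lies in the hull when $\sum\gamma_i\ne0$. The second follows from the first.

**Theorem 2.** *Let $d\ge3$ and $L\ge100$. A deterministic method that guarantees an error of at most $1/2$ on $\mathcal S(d,L)$ needs more than $\frac13(L/72)^{(d-1)/2}$ evaluations. This number is at least $\frac13L^{d/50}$.*

**Proof.** At least one evaluation is needed. Suppose the method makes $N\ge1$ of them. Answer each query $x_i$ with $f_ie_1$, where $f_i=4(1+\|x_i\|)$.

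Put $\delta=36/L$. Let $z\in U[0,1]$ be at distance at least $\delta$ from the affine hull of every one or two query points. Then $f_i\ge4\|x_i-z\|$. With $v=\alpha(x_i-z)-\beta(x_j-z)$, the first inequality in (12) gives
$$|\alpha f_i-\beta f_j|\le4\big(2|\alpha-\beta|+\|v\|\big)\le\frac{12}\delta\|v\| .$$
Thus $z$ is $(4,L/3)$-admissible.

The points of $U[0,1]$ within $\delta$ of a line are covered by $2/\delta$ balls of radius $2\delta$. The excluded set therefore has measure at most $4N^2(72/L)^{d-1}$. If $N\le\frac13(L/72)^{(d-1)/2}$, the admissible points of $U[0,1]$ have measure at least $5/9$. They cannot all lie within $1/2$ of the output, and Lemma 5 applies.

The last assertion follows from $L/72\ge L^{0.06}$ and $(d-1)/2\ge d/3$. □

For the dependence on the accuracy, fix $d\ge3$ and $N\ge4$. Define the parameters
$$s=2\sqrt{d+2}-2\in(2,d),\qquad A=(100N^2)^{1/(s-2)},\qquad D=5A,$$
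$$q=1+\kappa=2^{1/(2N)},\qquad M=d\lceil\ln N\rceil,\qquad \vartheta=\frac{\sqrt\kappa}{16DM\log_2(4D/\kappa)} .$$
Note that $1/(3N)\le\kappa\le1$. We measure a compact set $Z$ of possible solutions by
$$\Phi(Z)=\sup_{v\in\mathbb R^d,\ r>0}r^{-s}\operatorname{vol}(Z\cap U[v,r]).$$

**Lemma 6.** *Let $Z$ be a compact set of positive measure contained in a ball of radius $\rho$. Let at most $N^2$ affine subspaces of dimension at most two be given. Then there are $r\le\rho$ and a compact set $Z_1\subseteq Z$, contained in a ball of radius $r$, such that*
$$r^{d-s}\ge\tfrac12\Phi(Z),\qquad\operatorname{vol}Z_1\ge\tfrac14\Phi(Z)r^s,$$
*and $Z_1$ is at distance at least $r/(2A)$ from each of the subspaces.*

**Proof.** The supremum is finite and may be restricted to $r\le\rho$. Choose a ball $B$ of radius $r\le\rho$ with $\operatorname{vol}(Z\cap B)\ge\frac12\Phi(Z)r^s$. The first inequality follows from $\operatorname{vol}B=r^d$.

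The projection of $B$ onto one subspace has an $r/(2A)$-net of at most $25A^2$ points. So the points of $B$ at distance less than $r/(2A)$ from that subspace are covered by $25A^2$ balls of radius $r/A$. Remove these points from $Z\cap B$, for every subspace. The measure lost is at most $25N^2A^{2-s}\Phi(Z)r^s=\frac14\Phi(Z)r^s$. □

The next lemma is the main step. It shows that a query can be answered so that roughly a fraction $N^{-1/2}/D$ of the possible solutions survives.

**Lemma 7.** *Let $4\le\mu\le8$ and $16\le\Lambda\le32/q$. Consider a record whose indices are divided into old ones and fewer than $M$ recent ones, and let $x$ differ from all $x_i$. Let $Z$ be a compact set of $(\mu,\Lambda)$-admissible points that has positive measure and meets no line through $x$ and an $x_i$. Suppose that, for all $z,z'\in Z$ and all real $\alpha,\beta,\gamma$,*
$$\|\gamma(x-z')+\alpha(x_i-z')+\beta(x_j-z')\|\le D\,\|\gamma(x-z)+\alpha(x_i-z)+\beta(x_j-z)\|\quad\text{for all }i,j,\tag{13}$$
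$$\|\alpha(x_i-z')+\beta(x_j-z')\|\le q\,\|\alpha(x_i-z)+\beta(x_j-z)\|\quad\text{for old }i,j.\tag{14}$$
*Then there is a number $y$ such that, after $(x,y)$ is added to the record, the $(\mu,q\Lambda)$-admissible points of $Z$ have measure at least $\vartheta\operatorname{vol}Z$.*

**Proof.** Put $\Lambda_1=q\Lambda$. For $z\in Z$ write $w=x-z$ and $w_i=x_i-z$. Primes on these vectors refer to a second point $z'$.

*Step 1: the possible answers.* Define
$$\psi_z(v)=\min_{i,\ \alpha\ge0}\{\alpha f_i+\Lambda_1\|v-\alpha w_i\|\},$$
$$y_+(z)=\psi_z(w),\qquad y_-(z)=\max_{j,\ \beta\ge0}\{\beta f_j-\Lambda_1\|w-\beta w_j\|\}.$$
The function $\psi_z$ is homogeneous and $\Lambda_1$-Lipschitz, and $\psi_z(w_i)=f_i$ by (11). Since $0<f_i\le\Lambda\|w_i\|$ and $\Lambda<\Lambda_1$, the extrema defining $y_\pm$ are attained with $\alpha,\beta$ bounded uniformly on $Z$. Hence $y_\pm$ are continuous. The point $z$ is $(\mu,\Lambda_1)$-admissible for the extended record whenever $y$ lies in
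$$I(z)=\big[\max\{y_-(z),\mu\|w\|\},\ y_+(z)\big].$$

Let $h>0$ be the minimum of $\|w-\alpha w_i\|$ over $z\in Z$, $i$ and $\alpha\ge0$. For a minimizing pair $(i,\alpha)$, condition (13) gives $\|w-\alpha w_i\|\le Dh$ at every point of $Z$. Therefore
$$\text{all the intervals }[y_-(z),y_+(z)]\text{ lie in one interval of length }64Dh.\tag{15}$$
The first inequality in (11) gives
$$y_+(z)-\mu\|w\|\ge(\Lambda_1-\mu)h\ge8h.\tag{16}$$

*Step 2: a short interval comes from a steep chord.* Put $\lambda(z)=y_+(z)-y_-(z)$. Let $(i,\alpha)$ and $(j,\beta)$ attain $y_+(z)$ and $y_-(z)$, respectively. Set
$$\xi=\alpha w_i,\qquad\zeta=\beta w_j,\qquad \ell=\|\xi-\zeta\|,\qquad S=\|w-\xi\|+\|w-\zeta\| .$$
Let $aw_i+bw_j$ be the point of the segment $[\xi,\zeta]$ nearest to $w$, with $a=\omega\alpha$, $b=(1-\omega)\beta$ and $0\le\omega\le1$. Let $t$ be its distance from $w$.

The distance from $w$ to an endpoint is at least $\sqrt{t^2+g^2}$, where $g$ is the distance from that endpoint to the nearest point. By Minkowski's inequality, $S\ge\sqrt{\ell^2+4t^2}$. Moreover,
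$$\lambda(z)=\Lambda_1S-(\beta f_j-\alpha f_i)\ge\Lambda_1S-\Lambda\ell .$$
The Cauchy–Schwarz inequality gives $\Lambda_1\sqrt{\ell^2+4t^2}-\Lambda\ell\ge2t\sqrt{\Lambda_1^2-\Lambda^2}$. Using also $S\ge\max\{\ell,2h\}$, we obtain
$$\Lambda_1\ell-(\beta f_j-\alpha f_i)\le\lambda(z),\qquad\kappa\Lambda\max\{\ell,2h\}\le\lambda(z),\qquad\Lambda_1t\le\frac{\lambda(z)}{\sqrt\kappa}.\tag{17}$$

We need one more fact. Let $\psi$ be homogeneous and $\Lambda_1$-Lipschitz, with $\Lambda_1\|\xi-\zeta\|-(\psi(\zeta)-\psi(\xi))\le\varepsilon$. Then
$$|\psi(t_1\xi+t_2\zeta)-t_1\psi(\xi)-t_2\psi(\zeta)|\le\varepsilon\qquad(t_1,t_2\ge0,\ t_1+t_2\le1).\tag{18}$$
For $t_1+t_2=1$, this follows by applying the Lipschitz bound from each endpoint. Homogeneity gives the general case.

Put $\hat y(z)=af_i+bf_j$. Applying (18) to $\psi_z$ and using (17), we get
$$|y_+(z)-\hat y(z)|\le\lambda(z)+\Lambda_1t\le2\lambda(z)/\sqrt\kappa .\tag{19}$$

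*Step 3: division into classes.* One class consists of the points with $\mu\|w\|>y_-(z)$. At all other points, $I(z)$ has length $\lambda(z)$, and $32\kappa h\le\lambda(z)\le64Dh$ by (15) and (17).

Group these other points by a dyadic range $\lambda/2<\lambda(z)\le\lambda$, and by one of the following types:

1. $i$ and $j$ can both be chosen old;
2. $i$ can be chosen equal to a specified recent index;
3. $j$ can be chosen equal to a specified recent index.

In total, at most $2M\log_2(4D/\kappa)$ Borel classes cover $Z$. We claim that two points $z,z'$ in the same class of type 1, 2 or 3 satisfy
$$|y_+(z)-y_+(z')|\le3D\lambda/\sqrt\kappa .\tag{20}$$

For type 1, use the data $i,j,\alpha,\beta,a,b,t$ of $z$. By (14) and (17),
$$\Lambda_1\|\alpha w_i'-\beta w_j'\|-(\beta f_j-\alpha f_i)\le\lambda+\kappa\Lambda_1\ell\le3\lambda .$$
By (13), $\|w'-aw_i'-bw_j'\|\le Dt$. Applying (18) to $\psi_{z'}$ gives $|y_+(z')-\hat y(z)|\le3\lambda+D\lambda/\sqrt\kappa$. With (19) and $D\ge5$, this proves (20).

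For type 2, let the data of $z$ be $i,j,a,b,t$ and those of $z'$ be $i,k,a',b',t'$. Exchanging the points if necessary, assume $a\le a'$. By (13),
$$\big\|bw_j'-\big((a'-a)w_i'+b'w_k'\big)\big\|\le Dt+t' .$$
The vector $(a'-a)w_i'+b'w_k'$ lies in the triangle spanned by $0$ and the two endpoints associated with $z'$, so (18) applies to it. Since $\psi_{z'}(bw_j')=bf_j$,
$$|\hat y(z)-\hat y(z')|=|bf_j-(a'-a)f_i-b'f_k|\le\Lambda_1(Dt+t')+\lambda\le(D+2)\lambda/\sqrt\kappa .$$
Using (19) at both points gives (20). Type 3 is identical, with the two endpoints exchanged.

*Step 4: the answer.* Take a class of largest measure. If it has type 1, 2 or 3, its intervals $I(z)$ have length at least $\lambda/2$. By (20), they lie in one interval of length $4D\lambda/\sqrt\kappa$. For the remaining class, (15) and (16) give the lengths $8h$ and $64Dh$ instead.

In either case, Fubini's theorem provides a number $y$ that belongs to $I(z)$ for at least a fraction $\sqrt\kappa/(8D)$ of the class. Dividing by the number of classes gives $\vartheta$. □

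**Theorem 3.** *Let $d\ge3$ and $N\ge4$. If a deterministic method guarantees an error of at most $e^{-p}$ on $\mathcal S(d,100)$ with $N$ evaluations, then*
$$p\le\frac{N\ln N}{2(\sqrt{d+2}-2)^2}+C\,\frac Nd\,(\ln d+\ln\ln N)+C\ln N .\tag{21}$$

**Proof.** We may assume that exactly $N$ queries are made. Divide them into $\lceil N/M\rceil$ phases of at most $M$ queries each. At the start of each phase we have a record and a closed ball $B$ of radius $\rho$ with two properties:

(a) every point of $B$ is $(\mu,\Lambda)$-admissible;

(b) $B$ is at distance at least $2\rho/\kappa$ from the affine hull of every one or two recorded points.

Initially take $B=U[0,1/2]$, $\mu=8$ and $\Lambda=16$. The initial record consists of one auxiliary point $x_0$, with $\|x_0\|=1+1/\kappa$ and $f_0=12\|x_0\|$. Both properties hold.

*During a phase.* Declare the existing indices old. By (b) and (12), condition (14) holds on $B$. Start with $Z=B$, so that $\Phi(Z)\ge\rho^{d-s}$.

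A query at a recorded point receives its recorded value. For any other query $x$, apply Lemma 6 to the affine hulls of the triples $x,x_i,x_j$. There are at most $N^2$ of them. By (12), the resulting set $Z_1$ satisfies (13), since $1+4A\le D$.

Apply Lemma 7 to $Z_1$ and return the value $ye_1$. Replace $\Lambda$ by $q\Lambda$, and $Z$ by the set $Z'$ of points of $Z_1$ that remain admissible. Then
$$\Phi(Z')\ge r^{-s}\vartheta\operatorname{vol}Z_1\ge\tfrac14\vartheta\,\Phi(Z).$$

*At the end of a phase.* Suppose the phase contained $k\ge1$ queries. Apply Lemma 6 to the affine hulls of all pairs of recorded points. There are at most $(N+1)(N+2)/2\le N^2$ of them. We obtain a radius $r\le\rho$ with
$$r^{d-s}\ge(\vartheta/8)^k\rho^{d-s},$$
and a point $z_1\in Z$ at distance at least $\delta=r/(2A)$ from all these hulls.

The next ball is $U[z_1,\rho']$, where $\rho'=\kappa\delta/4$. It satisfies (b). By (12), it also satisfies (a) after $(\mu,\Lambda)$ is replaced by $(\mu/q,q\Lambda)$.

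*Conclusion.* The parameters change by a factor $q$ at most $2N$ times, and $q^{2N}=2$. Hence $4\le\mu\le8$ and $16\le\Lambda\le32$ throughout, and each use of Lemma 7 is justified. The radii at least halve from one phase to the next, so all the balls lie in $U[0,1]$.

By Lemma 5, every point of the final ball is the solution of an equation in $\mathcal S(d,100)$ that produces all the answers given. The method has the same output on all these equations. So $e^{-p}$ is at least the final radius, which means that
$$p\le\ln2+\frac{N\ln(8/\vartheta)}{d-s}+\Big\lceil\frac NM\Big\rceil\ln\frac{8A}\kappa .$$

For $d\ge3$, both $s-2$ and $(d-s)/d$ are bounded below by positive absolute constants. Therefore $\ln(8A/\kappa)\le C\ln N$ and
$$\ln\frac8\vartheta\le\Big(\frac12+\frac2{s-2}\Big)\ln N+C(\ln d+\ln\ln N).$$
Finally, the choice of $s$ gives
$$\frac1{d-s}\Big(\frac12+\frac2{s-2}\Big)=\frac1{2(\sqrt{d+2}-2)^2},$$
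and (21) follows. □

We can now prove the main result.

**Theorem 4.** *Let $d\ge3$ and $L\ge100$. Then (4) holds for every $p\ge2$, and (5) holds.*

**Proof.** *Upper bounds.* If $p<Q^{16}$, Lemma 2 alone gives
$$N(d,L,p)\le Q\lceil p/\ln2\rceil\le Q^{18}\le L^{36d}.$$
If $p\ge Q^{16}$, take $\eta=p^{-1/4}$ in (9). Then $\theta\le p^{-1/8}$, and the last term of (9) is at most $Cp^{5/8}\ln p$. This proves the upper bound in (4).

For fixed $d,L$ and large $p$, take $\eta=p^{-1/2}\ln^2p$ instead. Then $\ln(1/\theta)=(\frac12-o(1))\ln p$, and the last term of (9) is $O(p/\ln^3p)$. This proves the upper bound in (5).

*Lower bounds.* Put $N=\max\{4,N(d,L,p)\}$, so that $N\le4N(d,L,p)$. Theorem 2 gives $N\ge\frac13L^{d/50}\ge cd^2$. Inequality (21) then implies $dp\le CN\ln N$.

If $N\le p^2$, it follows that $N\ge c\,dp/\ln p$. If $N>p^2$, then $N\ge p\sqrt N\ge c\,dp$, and the same bound holds. This proves the lower bound in (4).

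For fixed $d$ and $L$, the upper bound gives $\ln N\le(1+o(1))\ln p$. Also $N\to\infty$ as $p\to\infty$. Substitution in (21) gives the lower bound in (5). □

**Corollary 1.** *Let $d\ge3$ and $L\ge100$. Consider a deterministic method of the form (3), with any rule for the nodes and any amount of memory. Suppose it obtains its information only from values of $F$, at most $d+2$ per iteration, as with the usual coordinatewise divided difference. To guarantee accuracy $e^{-p}$ on $\mathcal S(d,L)$, it needs at least*
$$\Big(2\Big(1-\frac2{\sqrt{d+2}}\Big)^2-o(1)\Big)\frac p{\ln p}$$
*iterations as $p\to\infty$.*

**Proof.** Divide the lower bound in (5) by $d+2$. □

**Remark 2.** Theorem 4 also holds for finding the zero of a scalar function $f\ge0$ that satisfies $(C_1)$ and $(C_3)$, which is a sharp minimization problem of the kind studied in [7]. Sections 2 and 3 apply without change. In Lemma 5 one takes $f(x)=P(x-z)$.

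## 5. Examples

Both examples are exact computations; no numerical experiments are reported.

**Example 1.** The operator $F(x)=(|x_1|,\dots,|x_d|)$ belongs to $\mathcal S(d,1)$, and method (2) finds its zero in one step. Kurchatov's method, with the coordinatewise divided difference, acts separately on each coordinate. If two successive values of a coordinate satisfy $t_{n-1}>0>t_n$, its divided difference is
$$\frac{|2t_n-t_{n-1}|-|t_{n-1}|}{2(t_n-t_{n-1})}=\frac{-t_n}{t_n-t_{n-1}},$$
and hence $t_{n+1}=t_{n-1}$. The same happens with the signs reversed. The method thus has 2-cycles arbitrarily close to the solution.

**Example 2.** Table 1 compares the two coefficients in (5).

**Table 1.** Bounds on the coefficient of $p/\ln p$.

| $d$ | Lower bound | Upper bound | Ratio |
|---:|---:|---:|---:|
| 14 | 8 | 30 | 0.27 |
| 98 | 128 | 198 | 0.65 |
| 9998 | 19208 | 19998 | 0.96 |

## 6. Conclusions

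On the class $\mathcal S(d,L)$ with $d\ge3$ and $L\ge100$, the $O(\ln p)$ steps of the semismooth Newton method are replaced by $L^{\Theta(d)}+\Theta(dp/\ln p)$ function values, and no deterministic choice of nodes does better. The constant $2$ in the asymptotic cost $2dp/\ln p$ has the same origin in both bounds: an error $\eta$ in an affine model corresponds to an increase of order $\eta^2$ in the slope of a chord.

The results have three limits. They concern deterministic methods in exact arithmetic. The hard operators are BD-regular but need not be injective, so the lower bounds are not claimed for strongly monotone operators or for those with a nonsingular Clarke Jacobian. Finally, the exact coefficient in each fixed dimension is not determined, since (5) leaves a gap of order $\sqrt d$.
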